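# The cost of finding a nearest-box classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nearest-box classifier gives a point of $[0,1]^n$ the category of the closest member of a list of axis-parallel boxes, in the Manhattan metric. Anthony and Ratsaby showed that such a classifier generalizes well if it has few boxes and achieves a margin on the sample. We determine how far an efficient algorithm can realize this guarantee. Suppose that two categories are separated with margin $\gamma$ by two boxes, and that a learner must list the boxes, as many as it likes, of a classifier with error at most a fixed $\epsilon<1/2$. This can be done in polynomial time if $\gamma=\Omega(\sqrt{n/\ln n})$. Unless NP = RP, it cannot if $\gamma=o(\sqrt{n/\ln n})$. For fixed $\delta>0$ and $n^{\delta}\le\gamma\le\sqrt{n/\ln n}$, time $\exp(O(n/\gamma^2))$ suffices and, under the randomized exponential time hypothesis, time $\exp(o(n/\gamma^2))$ does not. We also give an unconditional example. For $\gamma$ between a large constant and $\sqrt n$, stretching half of the coordinates by a factor of three can raise the number of boxes needed for error $\epsilon$ from two to $\exp(\Theta(n/\gamma^2))$.

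*Keywords:* Nearest-box classification, margin, proper learning, hardness of approximation.

## 1. Training box-based classifiers

Felici *et al.* [7] classify data by constructing labeled boxes and assigning each point to the box nearest to it in the Manhattan metric. They choose among candidate classifiers by trading sample error against the number of boxes. Anthony and Ratsaby [3] gave a statistical justification for this approach. With probability at least $1-\delta$, every classifier with $B$ boxes and $C$ categories that achieves margin $\gamma$ on $m$ random examples has error

$$O\left(\frac{nB\ln(2n/\gamma)+B\ln C+\ln(1/\delta)}{m}\right).$$

They proved a second bound that allows margin errors, and observed that $B$ has to be kept sublinear in $m$ during training.

In this paper we ask whether these results can be strengthened to a guarantee for an efficient training method. We take the most favorable case, in which one box for each category already achieves margin $\gamma$ on all the data. The bounds of [3] seem to leave ample room, since any fixed polynomial number of boxes can be paid for with polynomially many examples. We show that, for two categories and fixed accuracy, polynomial-time training is possible when $\gamma$ is of order at least $\sqrt{n/\ln n}$, and is impossible for margins of smaller order unless NP = RP (Theorem 3.5). The negative result concerns the true error of the classifier produced. So it cannot be avoided by a sharper generalization bound or by a different trade-off between error, margin and size.

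We use the notation of [3]. Write $[C]=\{1,\dots,C\}$ and $d(x,x')=\sum_i|x_i-x_i'|$. A *box* is a product of $n$ closed subintervals of $[0,1]$, called its sides, which may be single points. A classifier $h$ is given by pairwise disjoint sets $S_1,\dots,S_C$, each a finite union of boxes, and we put $d(x,\emptyset)=\infty$. Let $H_B$ be the set of classifiers with at most $B$ boxes in total. We say that $h$ *achieves margin* $\gamma$ on $(x,y)$ if

$$d(x,S_l)>d(x,S_y)+\gamma\quad\text{for all }l\ne y.$$

For a probability measure $P$ on $[0,1]^n\times[C]$, let $\mathrm{er}^\gamma_P(h)$ be the probability that this fails. The *error* of $h$ is $\mathrm{er}_P(h)=\mathrm{er}^0_P(h)$. We call $P$ *$\gamma$-simple* if $\mathrm{er}^\gamma_P(h)=0$ for some $h$ with exactly one box in each category.

The closest earlier hardness result is that of Pitt and Valiant [18]: threshold functions with zero-one weights cannot be learned efficiently by functions of the same kind, unless NP = RP. Our hard targets are threshold functions with weights $\pm1$, but the learner may use any polynomial number of boxes and need only beat guessing by a constant. Alekhnovich *et al.* [1] proved hardness for DNF targets of growing size against disjunctions of threshold functions of any polynomial size. For an intersection of two halfspaces, [1] and Khot and Saket [12] proved hardness against any constant number of halfspaces. For nearest-neighbor rules, Gottlieb *et al.* [8] proved hardness of approximation when the prototypes must be sample points, and DiCicco *et al.* [6] remark that proper learning of three Euclidean prototypes is NP-hard.

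On the question of representation, Hajnal *et al.* [9] showed that some threshold functions need exponentially many prototypes if these must be vertices of the cube and the representation must be exact. Anthony [2] has expressed the exact number, for symmetric threshold functions, as a covering number. Our unconditional lower bound (Theorem 2.1) allows arbitrary real boxes and any fixed error below $1/2$. Its exponent has the correct order for margins between a large constant and $\sqrt n$.

## 2. Lower bounds on the number of boxes

The distance to a box has partial derivatives $0$ or $\pm1$ wherever they exist. So the boundary between the territories of two boxes can face only in directions given by small integer vectors. We construct distributions whose labels cannot be read in any such direction, and show that combining many boxes helps very little. Throughout this section $C=2$.

### 2.1. Classifiers after a change of units

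Rescaling a coordinate has no effect on the number of boxes needed to cover the points of one category while avoiding the others. Classification by proximity behaves very differently.

**Theorem 2.1.** *There is an absolute constant $K$ with the following property. For every even $n\ge K$ and every $\gamma\in[1,\sqrt n]$, there is a probability measure $P$ on $[1/3,2/3]^n\times[2]$ such that:*

1. *the classifier whose two boxes are the points $(1,\dots,1)$ and $(0,\dots,0)$ achieves margin $\gamma$ with probability one;*
2. *if $P'$ is obtained from $P$ by applying $x_i\mapsto 3x_i-1$ to the last $n/2$ coordinates, then for all $B\ge2$ and all $h\in H_B$,*
$$\mathrm{er}_{P'}(h)\ge\frac12-K\gamma\sqrt{\frac{\ln B}{n}}.$$

No margin is required of $h$. We shall see in Section 3.1 that the resulting lower bound on $\ln B$ has the correct order once $\gamma$ exceeds a constant.

### 2.2. Proof of Theorem 2.1

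We prove a more general statement, which will also give the hardness result.

**Definition 2.2.** *Let $A$ be an $M\times n$ integer matrix, let $J\subseteq[n]$, and let $D$ be a positive integer. The pair $(A,J)$ is $D$-bounded if $|J|\ge n/D$ and every row and every column of $A$ has $\ell_1$-norm between $1$ and $D$. It is $D$-rigid if, in addition, $A\zeta$ has at least $n/D$ non-zero entries whenever $\zeta\in\{0,\pm1,\pm2\}^n$ is non-zero on at least $|J|/8$ coordinates in $J$.*

Let $(A,J)$ be $D$-bounded, so that $M\le Dn$. In this subsection, implied constants depend only on $D$, and $n$ is sufficiently large in terms of $D$. Put

$$N=|J|,\qquad \eta=\frac1{24D^2},\qquad q=\frac{16D}{\eta},\qquad L=24Dq.$$

A *state* is a pair $\omega=(z,U)$ with $z\in[q]^M$ and $U\subseteq J$. Let $\Omega_t$ be the set of states with $|U|=t$, under the uniform distribution. Writing $\mathbf 1_U$ for the indicator vector of $U$ and $\mathbf 1$ for the all-one vector, define

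$$Y(z)=3A^{T}z,\qquad X(\omega)=Y(z)+\mathbf 1_U-\tfrac12\mathbf 1_J,\qquad x(\omega)=\tfrac12\mathbf 1+\frac{X(\omega)}{L}.$$

Since $|X_i|\le4Dq$, we have $x(\omega)\in[1/3,2/3]^n$.

For $\gamma\in[1,\sqrt n]$, let $t_1=\lceil N/2\rceil+\lceil L\gamma\rceil$ and $t_2=N-t_1$. Both lie in $[N/3,2N/3]$, and $t_1-t_2=O(\gamma)$. Let $P_{A,J,\gamma}$ be the distribution of $(x(\omega),y)$, where $y$ is uniform in $[2]$ and $\omega$ is uniform in $\Omega_{t_y}$. If $w\in\mathbb R^n$ satisfies $Aw=0$ and equals $1$ on $J$, then

$$\langle w,2x-\mathbf 1\rangle=\frac{2t_y-N}{L}\quad\begin{cases}\ \ge2\gamma&\text{if }y=1,\\ \ \le-2\gamma&\text{if }y=2.\end{cases}\tag{1}$$

We need a standard consequence of the method of bounded differences [15]. A *swap* exchanges one element of $U$ with one of $J\setminus U$.

**Lemma 2.3.** *Let $B\ge2$. Suppose that each of $\Phi_1,\dots,\Phi_B:\Omega_t\to\mathbb R$ changes by $O(1)$ under a swap, and under an arbitrary change to one entry of $z$. Then*
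$$\mathbb E\max_a|\Phi_a-\mathbb E\Phi_a|=O(\sqrt{n\ln B}).$$

**Proof:** Reveal the entries of $z$, and then the elements of $U$ in a random order. The resulting martingale has $O(n)$ steps, each bounded by $O(1)$. For the steps that reveal $U$, this holds because the conditional distributions given two possible next elements correspond under the transposition of those elements, which either fixes $U$ or performs a swap. Hence $\mathbb E e^{\lambda(\Phi_a-\mathbb E\Phi_a)}\le e^{O(n\lambda^2)}$ for all real $\lambda$. By Jensen's inequality, the expected maximum is at most $\ln(2B)/\lambda+O(n\lambda)$ for $\lambda>0$. Take $\lambda=\sqrt{(\ln B)/n}$. □

Now fix $B\ge2$ boxes, and express them in the coordinates $X$. This multiplies all distances by $L$. Let $d_a(\omega)$ be the distance from $X(\omega)$ to box $a$. The *winner* $a(\omega)$ is the least index minimizing $d_a(\omega)$.

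A *move* in $\Omega_t$ is either a change of one entry of $z$ by $\pm1$, staying within $[q]$, or a swap. Moves of the first kind have weight $1$, and swaps have weight $1/N$. The reverse of a move is a move of the same weight. Let $T(\omega)$ be the total weight of the moves $\omega\to\omega'$ such that

$$a(\omega')\ne a(\omega)\quad\text{and}\quad d_{a(\omega)}(\omega')-d_{a(\omega)}(\omega)\in\mathbb Z.$$

The next lemma adapts Kane's idea [11] of bounding a boundary by the correlations of its cells with concentrated statistics.

**Lemma 2.4.** *On each $\Omega_t$, we have $\mathbb E\,T=O(\sqrt{n\ln B})$.*

**Proof:** Let $\chi(s)=\lfloor s\rfloor+\lceil s\rceil$. This function is odd and non-decreasing. Also, $\chi(s)-\chi(s')\ge1$ whenever $s>s'$ and at least one of them is an integer. Define

$$\Psi_a(\omega)=\sum_{\omega\to\omega'}\mathrm{wt}(\omega,\omega')\,\chi\big(d_a(\omega')-d_a(\omega)\big),$$

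where $\mathrm{wt}$ denotes the weight. Pairing each move with its reverse shows that $\mathbb E\Psi_a=0$.

The change in $d_a$ under a move is $O(1)$ and depends only on the coordinates of $X$ that the move alters. A swap, or an arbitrary change to one entry of $z$, alters $O(1)$ coordinates of $X$. Only the moves involving those coordinates can appear, disappear or change their contribution, and their total weight is $O(1)$. So Lemma 2.3 applies to the $\Psi_a$.

For a move $\omega\to\omega'$, write $\Delta_b=d_b(\omega')-d_b(\omega)$. Taking each move together with its reverse,

$$\mathbb E\,\Psi_{a(\omega)}(\omega)=\frac1{|\Omega_t|}\sum_{\{\omega,\omega'\}}\mathrm{wt}(\omega,\omega')\Big(\chi(\Delta_{a(\omega)})-\chi(\Delta_{a(\omega')})\Big).$$

Suppose $a=a(\omega)$ and $b=a(\omega')$ differ. Then $d_a(\omega)\le d_b(\omega)$ and $d_a(\omega')\ge d_b(\omega')$, and the tie-breaking rule makes at least one of these strict. So $\Delta_a>\Delta_b$. Every bracket in the sum is therefore non-negative, and it is at least $1$ if the move is counted in $T(\omega)$ or its reverse is counted in $T(\omega')$. Hence $\mathbb ET\le2\,\mathbb E\max_a\Psi_a$, and the lemma follows. □

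Given $z$, call coordinate $i$ *regular* for box $a$ if $Y_i(z)$ is further than $4D$ from both endpoints of the $i$th side of that box. The distance to that side is then an affine function on $[Y_i-4D,Y_i+4D]$, with slope $g_{a,i}\in\{0,\pm1\}$. This interval contains $X_i$ for every choice of $U$, and still does so after one move.

Call $z$ *good* if every box has at most $\eta n$ irregular coordinates and at most $\eta n$ entries of $z$ belong to $\{1,q\}$.

Each column of $A$ is non-zero. So, conditionally on all but one suitable entry of $z$, the variable $Y_i$ is uniform on $q$ values spaced at least $3$ apart. Coordinate $i$ is thus irregular for a given box with probability at most $2(8D/3+1)/q\le\eta/2$. The expected number of entries in $\{1,q\}$ is $2M/q\le\eta n/2$. Applying Lemma 2.3 to these $B+1$ counts, and then Markov's inequality, gives

$$\mathbb P(z\text{ is not good})=O\big(\sqrt{(\ln B)/n}\big).\tag{2}$$

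Let $J_a=J_a(z)$ be the set of coordinates in $J$ that are regular for $a$. To *toggle* $i\in J$ is to change whether it belongs to $U$. We say that $i$ is *pivotal* at $\omega$ if $i\in J_{a(\omega)}$ and toggling $i$ changes the winner. Let $\Pi(\omega)$ be the number of pivotal coordinates. Toggles change $|U|$, which carries the label, whereas moves do not. Rigidity lets us compare the two.

**Lemma 2.5.** *If $(A,J)$ is $D$-rigid, $z$ is good and $N/3\le|U|\le2N/3$, then $\Pi(\omega)\le16D\,T(\omega)$.*

**Proof:** Let $a=a(\omega)$. Call $b$ a *rival* if $d_b(\omega)\le d_a(\omega)+2$. For each rival, define $\zeta^b\in\{0,\pm1,\pm2\}^n$ by setting $\zeta^b_i=g_{a,i}-g_{b,i}$ if $i$ is regular for both boxes, and $\zeta^b_i=0$ otherwise.

Suppose first that, for some rival $b$, the vector $\zeta^b$ is non-zero on at least $N/8$ coordinates in $J$. Then $(A\zeta^b)_j\ne0$ for at least $n/D$ rows $j$. Discard the rows that involve a coordinate irregular for $a$ or $b$, and those with $z_j\in\{1,q\}$. The number remaining is at least

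$$n/D-2\eta nD-\eta n\ge n/(2D).$$

For each remaining row, adding the sign of $(A\zeta^b)_j$ to $z_j$ increases $d_a-d_b$ by $3|(A\zeta^b)_j|\ge3$. So $a$ ceases to be the winner. This move alters only coordinates regular for $a$, and alters them by integers, so it changes $d_a$ by an integer. Thus $T(\omega)\ge n/(2D)\ge\Pi(\omega)/(2D)$.

Suppose now that there is no such rival. Let $i$ be pivotal, and let $b$ be the winner after $i$ is toggled. A toggle changes each distance by at most $1$, so $b$ is a rival. Consider those $i'\in J$ that are regular for both $a$ and $b$, have $\zeta^b_{i'}=0$, and are such that exactly one of $i,i'$ lies in $U$. Their number is at least

$$N/3-N/8-2\eta n\ge N/8.$$

Toggling both $i$ and $i'$ is a swap, and it gives the same value of $d_a-d_b$ as toggling $i$ alone. So $a$ is not the winner after this swap, even if there is a tie. Both coordinates are regular for $a$, so $d_a$ changes by an integer. Each swap arises from at most two pivotal coordinates and has weight $1/N$. Hence $T(\omega)\ge\Pi(\omega)/16$. □

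Toggles of irregular coordinates may change the winner often. We avoid having to count them by reweighting the regular ones.

**Proposition 2.6.** *Suppose that $(A,J)$ is $D$-rigid, $n$ is sufficiently large in terms of $D$, and $\gamma\in[1,\sqrt n]$. Let $P=P_{A,J,\gamma}$. Then, for all $B\ge2$ and $h\in H_B$,*
$$\mathrm{er}_P(h)\ge\frac12-O\left(\gamma\sqrt{\frac{\ln B}{n}}\right).$$

**Proof:** Repeating a box if necessary, we may assume that $h$ has $B$ boxes. Let $f(\omega)$ be $1$ if the winner has category $1$, and $0$ otherwise. Let $p_t$ be the mean of $f$ on $\Omega_t$. When $h$ achieves margin $0$, the winner has the correct category, so

$$\mathrm{er}_P(h)\ge\tfrac12-\tfrac12(p_{t_1}-p_{t_2}).$$

It therefore suffices to prove that $|p_{t+1}-p_t|=O(\sqrt{(\ln B)/n})$ for $t_2\le t<t_1$.

Choose $\omega=(z,U)$ uniformly from $\Omega_t$, choose $i$ uniformly from $J\setminus U$, and put $\omega'=(z,U\cup\{i\})$. Then $\omega'$ is uniform in $\Omega_{t+1}$ and, given $\omega'$, the index $i$ is uniform in its set of size $t+1$. For each box $a$, define

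$$\theta_a=\frac N{|J_a|}\,\mathbb I\{i\in J_a\}$$

if $z$ is good, and $\theta_a=0$ otherwise. For good $z$ we have $|J_a|\ge N/2$, so $0\le\theta_a\le2$.

Let $W_a(z,U)=|J_a\cap U|-|J_a||U|/N$. On both $\Omega_t$ and $\Omega_{t+1}$, these functions have mean zero and satisfy the hypothesis of Lemma 2.3. For good $z$,

$$\big|\mathbb E(\theta_a\mid\omega)-1\big|=\frac{N|W_a(\omega)|}{|J_a|(N-t)}\le\frac{6|W_a(\omega)|}N,\qquad
\big|\mathbb E(\theta_a\mid\omega')-1\big|=\frac{N|W_a(\omega')|}{|J_a|(t+1)}\le\frac{6|W_a(\omega')|}N.$$

By Lemma 2.3 and (2), it follows that

$$p_t=\mathbb E\big[f(\omega)\theta_{a(\omega)}\big]+O\big(\sqrt{(\ln B)/n}\big),\qquad
p_{t+1}=\mathbb E\big[f(\omega')\theta_{a(\omega')}\big]+O\big(\sqrt{(\ln B)/n}\big).$$

The two quantities in square brackets lie in $[0,2]$. They are equal unless $z$ is good and $i$ is pivotal at $\omega$ or at $\omega'$. Given either state, $i$ is uniform on a set of size at least $N/3$. By Lemmas 2.5 and 2.4, the two quantities therefore differ with probability at most

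$$\frac{48D}{N}\big(\mathbb ET(\omega)+\mathbb ET(\omega')\big)=O\big(\sqrt{(\ln B)/n}\big).$$

This gives the required bound on $|p_{t+1}-p_t|$. □

To obtain Theorem 2.1, take $J=[n/2]$ and let $A$ be given by

$$(A\zeta)_j=\zeta_j-3\zeta_{n/2+j},\qquad 1\le j\le n/2.$$

If $\zeta\in\{0,\pm1,\pm2\}^n$ and $\zeta_j\ne0$, then $(A\zeta)_j\neq0$. So $(A,J)$ is $16$-rigid, and Proposition 2.6 gives the second assertion for $P'=P_{A,J,\gamma}$. Let $P$ be obtained from $P'$ by applying $x_i\mapsto(x_i+1)/3$ to the last $n/2$ coordinates. Let $w$ equal $1$ on $J$ and $1/3$ elsewhere, so that $Aw=0$. If $x$ is the image of $x'$, then

$$d(x,\mathbf 0)-d(x,\mathbf 1)=\langle\mathbf 1,2x-\mathbf 1\rangle=\langle w,2x'-\mathbf 1\rangle.$$

The first assertion now follows from (1).

### 2.3. Distinguishing two boxes from exponentially many

The next result shows that the two situations in Theorem 2.1 are computationally hard to tell apart.

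**Theorem 2.7.** *There are an absolute constant $K$ and a function $n_0(s)=s^{1+o(1)}$ with the following property. Given a 3-CNF formula $\phi$ with $s$ clauses, and integers $n\ge n_0(s)$ and $1\le\gamma\le\sqrt n$, one can sample in time polynomial in $n$ from a distribution $P$ on $[0,1]^n\times[2]$ such that:*

1. *if $\phi$ is satisfiable, then $P$ is $\gamma$-simple, and the two boxes may be taken to be opposite vertices of the cube;*
2. *if $\phi$ is unsatisfiable, then for all $B\ge2$ and all $h\in H_B$,*
$$\mathrm{er}_P(h)\ge\frac12-K\gamma\sqrt{\frac{\ln B}n}.$$

In the first case the data are linearly separable, so linear programming finds a pair of *Euclidean* prototypes consistent with any sample. The difficulty lies in expressing the solution by boxes and Manhattan distance.

The theorem also shows that the trade-off between sample error and number of boxes used in [7] cannot be approximated in any useful sense. For comparison, $m$ boxes always suffice to fit $m$ distinct points.

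**Corollary 2.8.** *Fix rationals $\alpha,\epsilon,\delta\in(0,1/2)$. Unless NP = RP, no randomized polynomial-time algorithm, given a sample of $m$ labeled points in $[0,1]^n$, can distinguish between the following cases:*

1. *some classifier with two boxes achieves margin $n^\alpha$ on the whole sample;*
2. *every classifier with at most $m^{1-\delta}$ boxes has sample error at least $1/2-\epsilon$.*

**Proof:** Apply Theorem 2.7 with $n=s^2$ and $\gamma=\lceil n^\alpha\rceil$, for $s$ large, and draw $m=n^{\lceil2/\delta\rceil}$ examples. A satisfiable formula gives the first case. For an unsatisfiable one, let $B=\lfloor m^{1-\delta}\rfloor$. Every member of $H_B$ has error at least $1/2-o(1)$, and it remains to transfer this to the sample.

Fix any $2m$ labeled points. The positions of the $2nB$ endpoints relative to the coordinates of these points divide the parameter space into at most $(2m+1)^{2nB}$ regions. On each region, the at most $2mB^2$ differences between the distances from a point to two boxes are affine in the endpoints. They therefore have at most $(4mB^2+1)^{2nB}$ sign patterns. Allowing for the labels of the boxes, $H_B$ has $\exp(O(nB\ln m))$ patterns of errors on these points. Since $nB\ln m=o(m)$, the Vapnik–Chervonenkis inequality [20] shows that, with probability $1-o(1)$, all sample errors in $H_B$ are within $\epsilon/2$ of the true errors.

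A distinguishing algorithm would thus give NP ⊆ BPP, which implies NP = RP. □

### 2.4. Proof of Theorem 2.7

A *label cover* instance is a bipartite multigraph with edge set $E$, together with an alphabet $\Sigma$ of size at least two and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,v')$. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(v))=\ell(v')$. We use the following case of the theorem of Moshkovitz and Raz [16]. For a fixed alphabet $\Sigma$, a 3-CNF formula with $s$ clauses can be converted in polynomial time into an instance with $s^{1+o(1)}$ edges. If the formula is satisfiable, some labeling satisfies all the edges. Otherwise, no labeling satisfies more than $|E|/20$ of them.

We translate the instance into linear equations, in the manner of Arora *et al.* [4], and bound the number of occurrences of each variable by the expander method of Papadimitriou and Yannakakis [17].

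Introduce a variable $\xi_0$, and a variable $\xi_{u,Q}$ for each vertex $u$ and each $Q\subseteq\Sigma$. Write $\mu_u(Q)$ for the linear form $\xi_{u,Q}+\xi_0$. The *block* of an edge $e=(v,v')$ consists of the equations

$$\mu_u(Q)=\sum_{k\in Q}\mu_u(\{k\}),\qquad \mu_u(\Sigma)=2\xi_0\qquad(u\in\{v,v'\},\ Q\subseteq\Sigma),$$

$$\mu_v(\pi_e^{-1}(k))=\mu_{v'}(\{k\})\qquad(k\in\Sigma),$$

with trivial equations omitted. It involves exactly $b=2^{|\Sigma|+1}+1$ variables.

Give each block its own copy of each of its variables. On the copies of each original variable, place a multigraph of bounded degree in which every set of $k$ vertices, comprising at most half of them, has at least $k$ outgoing edges. Such graphs can be constructed in polynomial time. Add an equation equating the two ends of each edge. Let $A$ be the matrix of the resulting homogeneous system, and let $J$ be the set of copies of $\xi_0$. There are $b|E|$ columns and $|J|=|E|$, so $(A,J)$ is $D$-bounded for an absolute constant $D$.

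If a labeling $\ell$ satisfies every edge, set $\xi_0=1$, and set $\xi_{u,Q}$ to $1$ or $-1$ according as $\ell(u)\in Q$ or not. This gives $w\in\{\pm1\}^{b|E|}$ with $Aw=0$ and $w=1$ on $J$.

Conversely, suppose that a vector $\zeta$ with entries in $\{0,\pm1,\pm2\}$ is non-zero on at least $|E|/8$ coordinates in $J$. Suppose it violates $V_1$ expander equations and $V_2$ block equations, where $V_1+V_2<|E|/16$. Give each original variable the most frequent value among its copies. Every other value is taken by at most half of the copies. By expansion, at most $2V_1<|E|/8$ copies in total disagree with the chosen values. Hence $\xi_0\ne0$, and the chosen values satisfy at least $|E|-2V_1-V_2>7|E|/8$ entire blocks.

Let $e=(v,v')$ have a satisfied block, and let $u$ be either end. Then $\mu_u$ is an integer-valued signed measure on $\Sigma$ with non-zero total mass. All its values lie in $[\xi_0-2,\xi_0+2]$. Comparing its values on the set of positive atoms and on the set of negative atoms gives

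$$\sum_{k\in\Sigma}|\mu_u(\{k\})|\le4.$$

So its support has between one and four elements. By the last group of equations, each element of the support of $\mu_{v'}$ is the image under $\pi_e$ of an element of the support of $\mu_v$. Labeling these vertices independently and uniformly from their supports satisfies $e$ with probability at least $1/16$. Some labeling therefore satisfies more than $7|E|/128>|E|/20$ edges, and $\phi$ is satisfiable. Thus, if $\phi$ is unsatisfiable, every such $\zeta$ violates at least $|E|/16$ equations.

To reach a prescribed dimension $n\ge b|E|$, first repeat every edge $\lfloor n/(b|E|)\rfloor$ times. The construction then has between $n/2$ and $n$ columns. Add the missing columns, tying each by an equality to a different existing column. For a suitable absolute constant $D$, the resulting pair is $D$-bounded, and it is $D$-rigid if $\phi$ is unsatisfiable. If $\phi$ is satisfiable, $w$ extends to a solution in $\{\pm1\}^n$.

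Take $P=P_{A,J,\gamma}$. Proposition 2.6 gives the second assertion. For the first, let $S_1=\{(\mathbf 1+w)/2\}$ and $S_2=\{(\mathbf 1-w)/2\}$. Then $d(x,S_2)-d(x,S_1)=\langle w,2x-\mathbf 1\rangle$, and (1) completes the proof.

## 3. Matching upper bounds

### 3.1. Converting additive scores into boxes

We now allow any number $C\ge2$ of categories. Call $F:[0,1]^n\to\mathbb R$ *admissible* if $F(x)=\sum_i\psi_i(x_i)$, where each $\psi_i:[0,1]\to[0,1]$ is convex, piecewise linear and $1$-Lipschitz. The distance to a box is admissible, and admissible functions can be fitted by linear programming. The problem is to turn them back into boxes.

Independent randomized rounding [19], with one box for each category, introduces fluctuations of order $\sqrt n$. This is also the scale at which the related problem of discrepancy minimization is NP-hard [5]. The following result uses more boxes to get below that scale.

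**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $\epsilon\in(0,1/2]$ and $K\ln(C/\epsilon)\le\gamma\le n$, and let $F_1,\dots,F_C$ be admissible. Then there is a random classifier $h$ whose expected number of boxes is at most*

$$KC\ln(1/\epsilon)\exp\left(\frac{Kn\ln^2(C/\epsilon)}{\gamma^2}\right)\tag{3}$$

*and which has the following property. For each fixed $(x,y)$ such that $F_l(x)\ge F_y(x)+\gamma$ for all $l\ne y$, it achieves margin $\gamma/32$ on $(x,y)$ with probability at least $1-\epsilon$.*

This applies to the distribution $P'$ of Theorem 2.1, with $F_1(x)=\langle w,\mathbf 1-x\rangle$ and $F_2(x)=\langle w,x\rangle$. Use $\epsilon/3$ in place of $\epsilon$, and apply Markov's inequality to both the error and the size. Together with Theorem 2.1, this shows that for fixed $\epsilon\in(0,1/2)$, and for $\gamma$ between a constant depending on $\epsilon$ and $\sqrt n$, the least number of boxes giving error at most $\epsilon$ on $P'$ is $\exp(\Theta(n/\gamma^2))$.

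### 3.2. Proof of Theorem 3.1

We represent an exponential of each $F_k$ exactly as a mixture of exponentials of distances to boxes, and then draw the boxes from a Poisson process. Selecting a minimum in a Poisson process is a known sampling device [13, 14]. There, each candidate carries an additive offset, which a nearest-box classifier does not allow. We obtain the effect of offsets by gradually varying the number of sides that equal $[0,1]$.

Take $K\ge10^4$, so that $n\ge10^4$, and put

$$\beta=\max\left\{\frac1{\sqrt n},\ \frac{112\ln(C/\epsilon)}\gamma\right\}\le\frac14.$$

We use finite measures on the set consisting of the points of $[0,1]$ and the whole interval $[0,1]$. Write $|\rho|$ for the total mass of $\rho$. Let $\delta_0,\delta_1,\delta_{[0,1]}$ be unit masses, let $dp$ be Lebesgue measure on the points, and put $\rho_0=\frac12(\delta_0+\delta_1+\beta\,dp)$.

**Lemma 3.2.** *Let $\psi:[0,1]\to[0,1]$ be convex, piecewise linear and $1$-Lipschitz. There is a non-negative measure $\kappa$ such that $\rho=\kappa+\frac12\rho_0$ and $\sigma=\kappa+\frac12\delta_{[0,1]}$ satisfy*

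$$\int e^{-\beta d(x,I)}\,d\rho(I)=\int e^{-\beta d(x,I)}\,d\sigma(I)=e^{-\beta\psi(x)/8}\qquad(x\in[0,1]).$$

*Moreover, $|\sigma|\le e^{\beta/4}$, $|\rho|\ge e^{\beta/3}$ and $1+\beta/5\le|\rho|/|\sigma|\le2$.*

**Proof:** Let $G=e^{-\beta\psi/8}$, and regard $G''$ and $\psi''$ as measures on $(0,1)$. Define $\rho$ by

$$2\rho=\left(G(0)-\frac{G'(0)}\beta\right)\delta_0+\left(G(1)+\frac{G'(1)}\beta\right)\delta_1+\beta G\,dp-\frac{G''}\beta.$$

For $0<x<1$, the function $k(p)=e^{-\beta|x-p|}$ satisfies $k''=\beta^2k-2\beta\delta_x$, with $k'(0)=\beta k(0)$ and $k'(1)=-\beta k(1)$. Integrating by parts twice gives $\int k\,d\rho=G(x)$ when $x$ is not a breakpoint of $\psi$, and hence for all $x\in[0,1]$ by continuity. Expanding the derivatives,

$$2\rho=\left(1+\frac{\psi'(0)}8\right)G(0)\delta_0+\left(1-\frac{\psi'(1)}8\right)G(1)\delta_1+\beta\left(1-\frac{(\psi')^2}{64}\right)G\,dp+\frac{G\psi''}8.$$

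Since $\psi''\ge0$, $|\psi'|\le1$ and $G\ge e^{-1/32}$, the measure $\kappa=\rho-\frac12\rho_0$ is non-negative. The case $\psi=0$ shows that $\int k\,d\rho_0=1$. As $d(x,[0,1])=0$, the identity for $\sigma$ follows.

Finally, $2|\rho|=G(0)+G(1)+\beta\int_0^1G$, so

$$e^{\beta/3}\le(1+\beta/2)e^{-\beta/8}\le|\rho|\le1+\beta/2.$$

Also $|\sigma|=|\rho|-\beta/4$ lies in $[1/2,\,1+\beta/4]$. These give the stated bounds. □

Apply the lemma to the $i$th summand of $F_k$ to obtain $\rho_{k,i}$ and $\sigma_{k,i}$. For $0\le j\le n$, define a measure on boxes by

$$\nu_{k,j}=\rho_{k,1}\times\dots\times\rho_{k,j}\times\sigma_{k,j+1}\times\dots\times\sigma_{k,n}.$$

Fix $k$ and $x$. For every $j$, the measure $e^{\beta F_k(x)/8}e^{-\beta d(x,I)}\,d\nu_{k,j}(I)$ is a product probability measure. Let $R_j$ have the distribution of $d(x,I)$ under it.

**Lemma 3.3.** *Each $R_j$ has variance at most $n/4$, and*

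$$-\frac{\beta n}8\le\mathbb ER_j-\frac{F_k(x)}8-\frac{\ln|\nu_{k,j}|}\beta\le0.\tag{4}$$

*The $R_j$ can be coupled so that $0\le R_j-R_{j-1}\le1$ for all $j$. For every real $c$,*

$$\sum_{j=1}^n\mathbb P\big(c\le R_j\le c+1/\beta\big)\le18/\beta.\tag{5}$$

**Proof:** The variance bound holds because $R_j$ is a sum of $n$ independent variables in $[0,1]$. Let $\lambda(s)=\ln\int e^{-s\,d(x,I)}\,d\nu_{k,j}(I)$. Its second derivative is the variance of a sum of the same kind, so $0\le\lambda''\le n/4$. We have $\lambda(0)=\ln|\nu_{k,j}|$, $\lambda(\beta)=-\beta F_k(x)/8$ and $\lambda'(\beta)=-\mathbb ER_j$. Taylor's theorem at $\beta$ now gives (4).

Let $\alpha_i$ and $\alpha'_i$ be the distances in coordinate $i$ under the reweighted versions of $\sigma_{k,i}$ and $\rho_{k,i}$ respectively. Couple them to be equal on the part coming from $\kappa$. On the remaining part $\alpha_i=0$, so $0\le\alpha_i\le\alpha_i'\le1$ always. The measure $\frac12\rho_0$ gives mass $1/4$ to an endpoint at distance at least $1/2$ from $x_i$, and reweighting multiplies this mass by at least $e^{-\beta}$. Hence

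$$\mathbb E(\alpha_i'-\alpha_i)\ge e^{-\beta}/8\ge1/12.$$

Take these pairs to be independent, and let $R_j=\sum_{i\le j}\alpha_i'+\sum_{i>j}\alpha_i$. This is the required coupling.

Let $\varphi(s)$ be the point of $[c-1,c+1/\beta+1]$ nearest to $s$. The variable $V_j=R_j-\alpha_j'$ is independent of $(\alpha_j,\alpha'_j)$. The increment $\varphi(R_j)-\varphi(R_{j-1})$ is non-negative, and it equals $\alpha_j'-\alpha_j$ when $V_j\in[c-1,c+1/\beta]$. Therefore

$$\mathbb E\big(\varphi(R_j)-\varphi(R_{j-1})\big)\ge\tfrac1{12}\,\mathbb P\big(c-1\le V_j\le c+1/\beta\big)\ge\tfrac1{12}\,\mathbb P\big(c\le R_j\le c+1/\beta\big).$$

The left-hand sides sum to at most $1/\beta+2\le3/(2\beta)$, which proves (5). □

Put

$$r_0=\frac n4+2\sqrt n,\qquad\Gamma=\exp\left(\beta r_0+\beta\sqrt n+\frac{\beta^2n}8\right),\qquad\tau=8\ln(2/\epsilon).$$

Since $n\ge10^4$ and $n^{-1/2}\le\beta\le1/4$, Lemma 3.2 gives $|\nu_{k,0}|\le e^{\beta n/4}<\Gamma$ and $|\nu_{k,n}|\ge e^{\beta n/3}\ge3\Gamma$. Successive masses have ratio between $1+\beta/5$ and $2$. So we may choose $j_k\ge1$ with $\Gamma\le|\nu_{k,j_k}|\le3\Gamma$. Draw the boxes of category $k$ from a Poisson process with intensity

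$$\Lambda_k=\tau\beta e^{-\beta r_0}\sum_{j=1}^{j_k}\nu_{k,j}.$$

This does not depend on $x$. Summing a geometric series, the expected number of these boxes is

$$|\Lambda_k|\le\tau\beta e^{-\beta r_0}\cdot3\Gamma\,(1+5/\beta)\le18\tau e^{2\beta^2n}.$$

Summing over $k$ gives (3).

Now fix $(x,y)$ as in the theorem. For any $k$ and $s$, with $R_j$ defined for this $k$ and $x$,

$$\Lambda_k\{I:d(x,I)\le s\}=\tau e^{\beta(s-r_0-F_k(x)/8)}\cdot\beta\sum_{j=1}^{j_k}\mathbb E\Big[e^{-\beta(s-R_j)}\,\mathbb I\{R_j\le s\}\Big].\tag{6}$$

Let $r=r_0+F_y(x)/8$, and first take $k=y$ and $s=r$. By (4), $\mathbb ER_0\le r-2\sqrt n$ and $\mathbb ER_{j_y}\ge r+\sqrt n$. Since $1/\beta\le\sqrt n$, Chebyshev's inequality shows that, with probability at least $1/2$, both $R_0\le r-1/\beta$ and $R_{j_y}>r$. As the steps have length at most $1$, at least $\lfloor1/\beta\rfloor\ge3/(4\beta)$ of $R_1,\dots,R_{j_y}$ then lie in $(r-1/\beta,r]$. So (6) is at least $3\tau/(8e)\ge\tau/8$. The probability that no box of category $y$ lies within distance $r$ of $x$ is thus at most $e^{-\tau/8}=\epsilon/2$.

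Next take $k\ne y$ and $s=r+\gamma/16$. The exponent in the first factor of (6) is at most $-\beta\gamma/16$. Divide $(-\infty,s]$ into intervals of length $1/\beta$ and apply (5) to each. This shows that (6) is at most

$$\tau e^{-\beta\gamma/16}\cdot18\sum_{p\ge0}e^{-p}\le30\tau(\epsilon/C)^7\le\frac\epsilon{2C},$$

where the last step uses $C/\epsilon\ge4$ and $\tau\le 8C/\epsilon$. Hence, with probability at least $1-\epsilon$, some box of category $y$ is within distance $r$ of $x$, and all boxes of the other categories are further than $r+\gamma/16$.

Finally, round all endpoints to the nearest multiple of $1/n$. Then replace the first side of each box of category $k$ by the point $k/C$, which makes the categories disjoint. These changes alter each distance by at most $2$. Since $\gamma/16-4\ge\gamma/32$, the proof is complete.

### 3.3. The margin needed for efficient training

**Theorem 3.4.** *There are an absolute constant $K$ and a randomized algorithm with the following property. Let $\epsilon\in(0,1/2]$ and $K\ln(C/\epsilon)\le\gamma\le n$. Given these parameters and examples from a $\gamma$-simple distribution $P$, the algorithm runs in time*

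$$\mathrm{poly}(n,C,1/\epsilon)\exp\left(\frac{Kn\ln^2(C/\epsilon)}{\gamma^2}\right).$$

*With probability at least $2/3$, it returns a classifier $h$ with $\mathrm{er}_P^{\gamma/64}(h)\le\epsilon$ and with at most the number (3) of boxes.*

**Proof:** Consider tuples $F=(F_1,\dots,F_C)$ of admissible functions whose summands have breakpoints only at multiples of $1/n$. Such a tuple is specified by $Cn(n+1)$ values in $[0,1]$, subject to linear constraints. Call $\min_{l\ne y}F_l(x)-F_y(x)$ its *gap* at $(x,y)$. Let $\hat x$ be $x$ with each coordinate rounded to the nearest multiple of $1/n$. Replacing $x$ by $\hat x$ changes the gap of any admissible tuple by at most $1$.

Draw $m$ examples, and use linear programming to find $F$ with gap at least $\gamma-1$ at each rounded example. There is a solution, obtained by interpolating the distances to the $C$ boxes that make $P$ $\gamma$-simple.

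Rounding the values that specify $F$ to the nearest multiples of $1/n$ changes each gap by at most $1$. It produces one of at most $(n+1)^{Cn(n+1)}$ tuples. For a suitable $m=O(Cn^2\ln n/\epsilon)$, a union bound shows that the following holds with probability at least $0.9$: each of these tuples that has gap at least $\gamma-2$ on the rounded sample also has such a gap at $(\hat x,y)$ with $P$-probability at least $1-\epsilon/2$. In that event, $F$ has gap at least $\gamma-4\ge\gamma/2$ on a set of $P$-measure at least $1-\epsilon/2$.

Apply the construction of Theorem 3.1 with $\gamma/2$ and $\epsilon/20$. By Markov's inequality, with probability at least $0.9$ the classifier fails to achieve margin $\gamma/64$ on a part of that set of measure at most $\epsilon/2$. With probability at least $0.9$, its size is at most ten times the bound on its expectation, and we stop the algorithm if this is exceeded.

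The construction draws, for each $k$ and $j$, a Poisson number of boxes with independent sides. After rounding, each side has at most $n+2$ possible values, whose probabilities are given explicitly by Lemma 3.2. So the construction can be simulated to within total variation distance $0.01$ in time polynomial in $m$ and the size bound. The total probability of failure is less than $1/3$, and enlarging $K$ gives the result. □

We can now locate the threshold. Let $\gamma=\gamma(n)\in[n]$ be computable in time polynomial in $n$. An *$\epsilon$-learner for margin $\gamma$* is a randomized algorithm that, for all sufficiently large $n$, given examples from any $\gamma$-simple $P$ on $[0,1]^n\times[2]$, lists the boxes of a classifier which has error at most $\epsilon$ with probability at least $2/3$. Its output need not achieve any margin, and its size is limited only by the running time.

The *randomized exponential time hypothesis* states that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$; see [10].

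**Theorem 3.5.** *Fix $\epsilon\in(0,1/2)$.*

1. *If $\gamma=\Omega(\sqrt{n/\ln n})$, there is a polynomial-time $\epsilon$-learner for margin $\gamma$.*
2. *If $\gamma=o(\sqrt{n/\ln n})$, there is none, unless NP = RP.*
3. *If $n^\delta\le\gamma\le\sqrt{n/\ln n}$ for a fixed $\delta>0$, there is an $\epsilon$-learner for margin $\gamma$ with running time $\exp(O(n/\gamma^2))$. Under the randomized exponential time hypothesis, there is none with running time $\exp(o(n/\gamma^2))$.*

**Proof:** The positive statements follow from Theorem 3.4, and hold for any fixed number of categories.

For the negative statements, suppose a learner has running time $\exp(o(n/\gamma^2))$. Under the hypothesis of the second part, this includes every polynomial-time learner. Given $\phi$, run the learner on the distribution of Theorem 2.7. Reject if it fails to return a classifier within its time bound, and otherwise estimate the error of that classifier from fresh examples.

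If $\phi$ is satisfiable, this error is at most $\epsilon$ with probability at least $2/3$. If $\phi$ is unsatisfiable, then since the output has $\ln B=o(n/\gamma^2)$, its error is at least $1/2-o(1)$. A constant number of repetitions therefore decides satisfiability with bounded error.

For the second part, take $n=s^2$. This gives NP ⊆ BPP, and hence NP = RP. For the third, we may assume that $\delta<1/2$ is rational, and we take $n=\lceil s^{1+\delta}\rceil$. This exceeds $n_0(s)$ for large $s$, and the total time is $\exp(O(n^{1-2\delta}))=2^{o(s)}$. □

## 4. Conclusions

The bounds of Anthony and Ratsaby [3] show that $O(n\ln n)$ examples suffice to learn a two-box classifier of margin $\gamma\ge1$ to any fixed accuracy. We have shown that, unless NP = RP, the margin needed for polynomial-time training is of order $\sqrt{n/\ln n}$, however many boxes the learner may use. The margin enters the statistical bound only through $\ln(n/\gamma)$. Under the hypotheses of Theorem 3.5(3), it enters the cost of training through $\exp(\Theta(n/\gamma^2))$. For margins between a large constant and $\sqrt n$, the same quantity describes, with no complexity assumption, the number of boxes required in our example after a change of units.

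Our upper and lower bounds match for fixed error and two categories. We have not determined whether the factor $\ln^2(C/\epsilon)$ in the exponent of (3) is necessary. Both arguments also use the fact that Manhattan distance is a sum over coordinates, so they leave open the corresponding question for the supremum metric.
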